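# Discretized Wasserstein Barycenters Lose a Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to compute the barycenter of continuous distributions is to restrict it to $n$ atoms and minimize the barycenter objective over what remains. Staib, Claici, Solomon and Jegelka bounded the resulting loss in objective value and left open how far the minimizer is from the true barycenter. In dimension $d$, some $n$-atom measure lies within $O(n^{-1/d})$ of the barycenter. We show that minimization need not find it: for bounded densities and $d\ge2$, the worst-case Wasserstein error has exact order $n^{-1/(2d)}$. For each $n$ we construct two explicit instances such that any mesh fails on one of them. The same two instances defeat random supports, globally optimized supports, and arbitrary penalties on the barycenter. Up to a logarithm, the lower bound extends to general parametric models. Accuracy $\varepsilon$ therefore costs order $\varepsilon^{-2d}$ atoms, the square of the number needed to represent the answer.

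## 1 Introduction

When distributions from several sensors or subset posteriors are fused, the result is passed on to other computations. Those computations use the fused distribution itself, so a guarantee on the objective value that produced it is only an intermediate step.

The Wasserstein barycenter $\nu^*$ [Agueh and Carlier, 2011] fuses distributions by minimizing the mean squared transport distance $F$ to them. Staib et al. [2017] compute it semi-discretely: the inputs stay continuous, $n$ support points are fixed, and a parallel stochastic method optimizes the weights. They prove that the optimum $\nu_n^*$ on a Euclidean cover satisfies $F[\nu_n^*]-F[\nu^*]=O(n^{-1/d})$. Their Section 4 leaves two matters open. **1.** How large is $W_2(\nu_n^*,\nu^*)$? **2.** What can be guaranteed for the usual ways of choosing the support, such as grids, random points and optimized locations?

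One might expect the answer $n^{-1/d}$. The inputs are not discretized, and rounding $\nu^*$ to a grid gives a feasible measure with that error. The correct answer is its square root, for all of these choices of support.

The cause is a feature of transport that $n$ atoms cannot detect. A uniform density passes a small amount of mass over a long distance cheaply, because every point moves a little. Many fine cracks make this expensive. We design cracks that redirect mass of order $n^{-1/d}$ in the true barycenter over a distance of order one, yet barely change the objective value of *any* $n$-atom measure.

**Contributions.** **1.** We prove the lower bound $n^{-1/(2d)}$ for minimization over any set of $n$-atom measures, with any penalty (Theorem 4.1). A grid attains this rate (Theorem 4.2). **2.** We show that the exponent cannot be improved even with constants that depend on the inputs (Corollary 4.1). **3.** We extend the lower bound to every model of small metric entropy, discrete or not (Theorem 5.1).

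### 1.1 Related work

**Discretized barycenters.** Support points can be fixed [Staib et al., 2017] or optimized [Cuturi and Doucet, 2014; Claici et al., 2018]. The barycenter can also be penalized [Bigot et al., 2019] or represented by a generative model [Cohen et al., 2020; Korotin et al., 2022]. Portales et al. [2025] study the sampling error of support-constrained problems. The only earlier lower bound on $W_2(\nu_n^*,\nu^*)$ that we know for bounded densities is the quantization rate $n^{-1/d}$ [Kloeckner, 2012].

**Stability of optimal transport.** Carlier et al. [2024] prove $W_2^6(\nu,\nu^*)\lesssim F[\nu]-F[\nu^*]$ under conditions on a density and its support. Mérigot [2026] and Ford [2026] prove coercivity estimates for transport plans with the power four, and our upper bound is a direct adaptation of theirs. Ford also shows that this power is sharp. Sharpness exhibits *some* distant near-minimizer; it does not locate the minimizer over a given model, which is our task.

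Placing a little mass almost equally far from two destinations is familiar from the instability examples of Carlier et al. [2024] and Letrouit [2026]. Our new ingredient is a perturbation that decides between the destinations while staying invisible to the model.

## 2 Background

Fix $d\ge2$ and $K=[-D,D]^d$ with $D\ge5$. Constants $c,C>0$ depend only on $d$ and $D$ and may change between occurrences. Let $\mathcal P(K)$ be the probability measures on $K$, and $\mathcal P_n(K)$ those with at most $n$ atoms.

For measures of equal finite mass, $W_2^2(\mu,\nu)$ is the least value of $\int|x-y|^2d\pi$ over couplings $\pi$. Call $(f,g)$ *admissible* if $f(x)+g(y)\le|x-y|^2$. Kantorovich duality states that $W_2^2(\mu,\nu)$ is the maximum of $\int f\,d\mu+\int g\,d\nu$ over admissible pairs [Santambrogio, 2015]. For $\nu=\sum_iw_i\delta_{y_i}$ it reads
$$W_2^2(\mu,\nu)=\int|x|^2d\mu+\int|y|^2d\nu-2\inf_{b\in\mathbb R^n}\Big\{\int\phi_b\,d\mu+\langle b,w\rangle\Big\},\tag{1}$$
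where $\phi_b(x)=\max_i\{\langle x,y_i\rangle-b_i\}$.

The barycenter of $\mu_1,\dots,\mu_J$ minimizes $F[\nu]=\frac1J\sum_jW_2^2(\mu_j,\nu)$. It is unique if $\mu_1$ has a density [Agueh and Carlier, 2011]. Glue optimal couplings $(x_j^*,z^*)$ of $\mu_j$ and $\nu^*$. Minimality forces $z^*=\frac1J\sum_jx_j^*$ almost everywhere, so expanding squares gives the standard bound
$$F[\nu]\le F[\nu^*]+W_2^2(\nu,\nu^*).\tag{2}$$
For $J=2$, the identity
$$\tfrac12|x-z|^2+\tfrac12|y-z|^2=\tfrac14|x-y|^2+\big|z-\tfrac{x+y}2\big|^2\tag{3}$$
shows that $\min F=\frac14W_2^2(\mu_1,\mu_2)$ and that $(x_1^*,x_2^*)$ is an optimal coupling.

Finally, put $\Delta_i^s\phi(x)=\phi(x+se_i)+\phi(x-se_i)-2\phi(x)$. If $\phi$ is convex with gradients in $K$, the integral of $\Delta_i^s\phi\ge0$ along any line parallel to $e_i$ is at most $2Ds^2$. Hence
$$\int_K\Delta_i^s\phi\le Cs^2.\tag{4}$$

## 3 Construction

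We first show how an accurate barycenter responds when a piece of one input is moved. We then build two families of inputs with opposite responses. In this section $J=2$, and measures have equal total mass but are not normalized.

### 3.1 Mathematical preliminaries

Let $0<\tau\le1/16$. A *family* consists of absolutely continuous inputs $\mu_1^t=\omega+\alpha_t$ and $\mu_2$ on $K$, for $0\le t\le3\tau$. Here $\alpha_t$ is a fixed measure of mass $m$ translated by $-te_1$, and its support stays at distance at least $1/2$ from that of $\omega$. Write $F_t$ for the objective, $\nu_t^*$ for the barycenter, and $T(t)=W_2^2(\mu_1^t,\mu_2)$.

**Definition 3.1.** A family is *conducting* if $T(\tau)\le T(0)-m\tau$, and *insulating* if $T(3\tau)\ge T(2\tau)+m\tau$. A measure $\nu$ on $K$ is *accurate at $t$* if $W_2(\nu,\nu_t^*)\le\sqrt{m/D}/50$.

**Lemma 3.1.** *In a conducting family, every $\nu$ accurate at $\tau$ satisfies $F_{2\tau}[\nu]\le F_\tau[\nu]-m\tau/8$. In an insulating family, every $\nu$ accurate at $2\tau$ satisfies $F_\tau[\nu]\le F_{2\tau}[\nu]-m\tau/8$.*

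*Proof.* Let $\nu$ be accurate at $t$, and put $e=W_2(\nu,\nu_t^*)$. Glue optimal couplings $(x,z)$ and $(y,z)$ of the inputs with $\nu$, optimal couplings $(x^*,z^*)$ and $(y^*,z^*)$ of the inputs with $\nu_t^*$, and an optimal coupling $(z,z^*)$. Norms and inner products below are in $L^2$ of the glued measure $\pi$.

We begin with a stability estimate in the spirit of Ambrosio's argument [Gigli, 2011]. Put $\bar x=(x+y)/2$ and $\kappa=\frac14(\|x-y\|^2-T(t))\ge0$. By (2) and (3), $\kappa+\|z-\bar x\|^2\le e^2$. Since $(x^*,y^*)$ maximizes correlation, $\langle x,y^*\rangle$ and $\langle x^*,y\rangle$ are at most $\langle x^*,y^*\rangle$. Thus $\langle x-x^*,y-y^*\rangle\ge-2\kappa$, and
$$\|x-x^*\|^2\le4\|\bar x-z^*\|^2+4\kappa\le8\|\bar x-z\|^2+8e^2+4\kappa\le16e^2.$$

Let $A=\operatorname{supp}\alpha_t$ and $p=\int1_A(x)(z_1-x_1)\,d\pi$. Define $p^*$ likewise from $(x^*,z^*)$. If $1_A(x)\ne1_A(x^*)$, then $|x-x^*|\ge1/2$, so this event has mass at most $64e^2$. As $x$ and $x^*$ have the same distribution,
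$$|p-p^*|\le\sqrt m\,e+64De^2\le m/16.$$

Translating $\alpha_t$ while keeping the couplings gives
$$F_{t+s}[\nu]\le F_t[\nu]+sp+\tfrac12ms^2,\qquad\tfrac14T(t+s)\le\tfrac14T(t)+sp^*+\tfrac12ms^2.$$
In the conducting case, take $t=\tau$. The second inequality with $s=-\tau$ gives $p^*\le-m/4+m\tau/2$. The first with $s=\tau$ then gives
$$F_{2\tau}[\nu]-F_\tau[\nu]\le m\tau\left(-\tfrac14+\tfrac1{16}+\tau\right)\le-m\tau/8.$$
In the insulating case, take $t=2\tau$ and reverse both choices of sign. ∎

### 3.2 A ring with a slot

Write $x=(x_1,x')$, and define
$$\sigma(x)=(\max\{|x_1|,|x_2|\},x_3,\dots,x_d),\qquad\Sigma=[2,3]\times[0,1]^{d-2}.$$
Each point of $\Sigma$ labels a level set of $\sigma$, which is a square loop. For a finite union of closed cubes $E\subseteq\Sigma$, let
$$\Omega=\{\sigma\in E\}\setminus\big((-1,1)\times E\big).$$
This is a ring with a slot cut out of its top side. Its part with $|x_1|<1$ lies in the bottom side, where $x_2\le-2$. We call that part the *bar*.

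Put $\theta=\tau/100$, $A_s=[s-\theta,s]\times E$, $m=\theta|E|$, and $\Omega^+=\Omega\cup A_1$. Densities $\beta,\beta'$ on $\Omega$, each of mass $|\Omega|$, define the family
$$\mu_1^t=\beta+1_{A_{-t}},\qquad\mu_2=\beta'+1_{A_1}.\tag{5}$$
The slab $A_{-t}$ sits slightly left of the center of the slot. It can travel right to $A_1$. Alternatively, it can take the shorter trip left to $A_{-1}$, provided the ring carries the same amount of mass around to $A_1$.

Let $U$ slide each point counterclockwise along its loop by arclength $\theta$. Volume is the product of arclength and $d\sigma$, so $U$ preserves volume. It maps $\Omega$ onto $\Omega^+\setminus A_{-1}$ up to null sets, and $Ux=x+\theta e_1$ on the bar. Loops have length at most $24$, so
$$\int_\Omega|Ux-x|^2dx\le24m\theta.\tag{6}$$

A *$t$-pair* is a bounded admissible pair $(f,g)$ on $\Omega^+$ such that $g\le1$ everywhere, $g=0$ where $y_1\le-1$, and $g=4t$ where $y_1\ge1-\theta$. Its *value* is $\int f\beta+\int g\beta'$.

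**Lemma 3.2.** *Consider the family (5).*

*(a) Suppose that $P,P'$ fix all points outside the bar and push $1_\Omega$ forward to $\beta,\beta'$. If some $0$-pair has value at least*
$$\int_\Omega|P'(Ux)-P(x)|^2dx-24m\theta-m\tau/2,$$
*the family is conducting.*

*(b) If some $3\tau$-pair has value at least $W_2^2(\beta,\beta')-m\tau/2$, the family is insulating.*

*Proof.* Sending the slab right or left gives, respectively,
$$T(t)\le m(1+t)^2+W_2^2(\beta,\beta'),\qquad T(t)\le m(1-t)^2+\int_\Omega|P'(Ux)-P(x)|^2dx.$$
Given a $t$-pair of value $v$, extend $f$ to $A_{-t}$ by the constant $(1-t)^2-4\theta$. For $x\in A_{-t}$ and $y\in\Omega^+$, the distance $|x-y|$ is at least $1-t-\theta$ if $y_1\le-1$, at least $1+t-\theta$ if $y_1\ge1-\theta$, and at least $4$ otherwise. The extension is therefore admissible, and
$$T(t)\ge m(1+t)^2-4m\theta+v.$$
Under (a), these bounds give $T(\tau)-T(0)\le m(-2\tau+\tau^2+28\theta+\tau/2)\le-m\tau$. Under (b), they give $T(3\tau)-T(2\tau)\ge m(2\tau-4\theta-\tau/2)\ge m\tau$. ∎

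### 3.3 Deriving the hard instances

Let $q$ take the values $\frac43,0,2,\frac23$ on the successive quarters of $[0,1)$. We call the second quarter the *crack*. The values of $q-1$ are $\frac13(1,-3,3,-1)$, a third difference, so
$$\int_0^1(q(s)-1)s^j\,ds=0\qquad(j=0,1,2).\tag{7}$$

Take $E=\Sigma$, an integer $k$, $H=1/(2k)$, and $L\ge4$ with $dLH\le1$. Define
$$\xi(x)=\frac{x_1}H-L\,w\Big(\frac{x'}{LH}\Big),\qquad w(y)=\sum_{i=1}^{d-1}\operatorname{dist}(y_i,\mathbb Z)^2.$$
The phase $\xi$ is $\sqrt d/H$-Lipschitz, and $\{0\le\xi\le k\}\subseteq\{0\le x_1\le3/4\}$. Its level sets are curved, which will prevent the flat cell walls of a discrete measure from following them. Set
$$\gamma=\frac{H^2}{16d},\qquad\tau=\frac{\gamma k}{12},\qquad\lambda=\frac{m\tau}\gamma.$$
Then $\tau/H$, $m/H$ and $\lambda\in(0,1)$ depend only on $d$. Let $u(s)=(q(s\bmod1)-1)1_{[0,k)}(s)$, and define the cracked density
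$$\rho=1+(1-\lambda)\,u\circ\xi\quad\text{on }\Omega.$$
It takes values in $[\lambda,2]$. Applying (7) on lines parallel to $e_1$ shows that $\rho$ and $1_\Omega$ have the same mass and second moment.

**Lemma 3.3.** *The family with $\beta=\beta'=1$ is conducting. The family with $\beta=\beta'=\rho$ is insulating.*

*Proof.* For the first claim, use (6) and Lemma 3.2(a) with $P=P'=\mathrm{id}$ and $f=g=0$.

For the second, count the cracks entered and passed:
$$N^+(s)=\#\{0\le j<k:j+\tfrac14<s\},\qquad N^-(s)=\#\{0\le j<k:j+\tfrac12\le s\}.$$
If $N^-(s')-N^+(s)=l\ge1$, then $[s,s']$ contains $l$ whole cracks. Hence
$$N^-(s')-N^+(s)\le16(s'-s)^2.\tag{8}$$
It follows that $f=-\gamma N^+\circ\xi$ and $g=\gamma N^-\circ\xi$ form a $3\tau$-pair. The function $f+g$ vanishes outside the cracks and equals $-\gamma$ inside them. The cracks have volume $1/8$ and density $\lambda$, so the value is $-\gamma\lambda/8=-m\tau/8$. Apply Lemma 3.2(b). ∎

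## 4 Rate of Consistency

Our main result holds for every $n$-atom model at once.

**Theorem 4.1.** *For all $n\ge1$ and $J\ge2$ there are two instances on $K$, with objectives $F^0,F^1$ and barycenters $\nu^{*,0},\nu^{*,1}$, whose input densities lie between $c$ and $C$ on their supports and which have the following property. For every $\mathcal S\subseteq\mathcal P_n(K)$ and every $R:\mathcal S\to\mathbb R$, there is an $i\in\{0,1\}$ such that each $\nu\in\mathcal S$ with*
$$F^i[\nu]+R(\nu)\le\inf_{\mathcal S}(F^i+R)+c\,n^{-2/d}$$
*satisfies*
$$W_2(\nu,\nu^{*,i})>c\,n^{-1/(2d)}.$$

**Remark 4.1.** Taking $\mathcal S$ to be the measures on a given mesh yields the problem of Staib et al. [2017]. The tolerance in the objective covers any sufficiently converged run of their algorithm. Taking $\mathcal S=\mathcal P_n(K)$ yields globally optimized locations and weights. Since the instances do not depend on $\mathcal S$, an independently drawn random mesh fails on one of them with probability at least $1/2$. This includes points drawn uniformly from the convex hull of the supports, which is the same for both instances.

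**Corollary 4.1 (A single instance).** *Let $\mathcal S_n\subseteq\mathcal P_n(K)$ be nonempty closed sets, and let $\epsilon_n\to0$. There is one pair of inputs with bounded densities such that, for infinitely many $n$, every minimizer of $F$ over $\mathcal S_n$ is at distance at least $\epsilon_nn^{-1/(2d)}$ from $\nu^*$.*

Both statements rest on the fact that the potentials in (1) cannot detect the cracks. This is proved in Appendix A.

**Lemma 4.1.** *For every $\delta>0$ there are $L\ge4$ and $c_\delta\in(0,1/(dL)]$, depending only on $\delta,d,D$, such that the following holds when $H\le c_\delta n^{-1/d}$. Every maximum $\phi$ of at most $n$ affine functions with slopes in $K$ satisfies*
$$\Big|\int_\Omega\phi\,(\rho-1)\Big|\le\delta H^2.$$

*Proof of Theorem 4.1.* First let $J=2$. Put $\delta=m\tau/(32H^2)$, which depends only on $d$. Take $L$ from Lemma 4.1 and the least $k$ for which that lemma applies. Then $H$, $m$ and $\tau$ all have order $n^{-1/d}$.

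Let $F_t^{\rm c}$ and $F_t^{\rm i}$ be the objectives of the conducting and insulating families in Lemma 3.3. By (1), Lemma 4.1 and the equality of second moments, every $n$-atom $\nu$ on $K$ satisfies
$$|F_t^{\rm c}[\nu]-F_t^{\rm i}[\nu]|\le2\delta H^2=m\tau/16.$$
Our instances are $F^0=F_\tau^{\rm c}$ and $F^1=F_{2\tau}^{\rm i}$. If $n$-atom measures $\nu^0,\nu^1$ are accurate for their respective instances, Lemma 3.1 gives
$$F^1[\nu^0]\le F^0[\nu^0]-m\tau/16,\qquad F^0[\nu^1]\le F^1[\nu^1]-m\tau/16.$$
Exchanging $\nu^0$ and $\nu^1$ thus lowers the sum of the objectives by at least $m\tau/8$, and it leaves the sum of the penalties unchanged. They cannot both be within $m\tau/32$ of optimal over $\mathcal S$. So for one instance no such near-minimizer is accurate. Dividing by the common mass $18+m$ changes only constants.

For $J>2$, let $j=\lfloor J/2\rfloor$. Use $j$ copies of $\mu_1$ dilated by $J/(2j)$, and $J-j$ copies of $\mu_2$ dilated by $J/(2(J-j))$. The factors lie in $[3/4,3/2]$, so the supports stay in $K$. Maximal correlation scales linearly under dilation of one marginal. The new objective therefore differs from the old one by a constant. ∎

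*Proof of Corollary 4.1.* For $l\ge1$, let $B_l$ be the ball of radius $r_l=2^{-l}/100$ about $2^{-l}e_1$. Place in $B_l$ a copy of instance $i_l\in\{0,1\}$, shrunk by a factor depending only on $l$ and $d$, with its density values unchanged. Sum the copies. The total mass is between $c$ and $C$ and does not depend on the bits $i_l$.

Each copy has an optimal admissible pair bounded by $4r_l^2$ in absolute value. Distinct balls are at least $48\max\{r_l,r_{l'}\}$ apart, so these pairs together are admissible. Hence the transport cost is the sum of the costs of the copies, and the other copies do not affect whether copy $l$ is conducting or insulating.

Undoing the scaling of copy $l$ puts everything in a cube $[-D_l,D_l]^d$. The preceding proof then applies, with a final constant $c_l>0$ independent of the other copies. Choose increasing $n_l$ with $\epsilon_{n_l}\le c_l$, and build copy $l$ for $n_l$ and $D_l$. Whatever the other bits are, one value of $i_l$ makes all minimizers over $\mathcal S_{n_l}$ err by more than $c_ln_l^{-1/(2d)}$.

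This event is open in the product topology, by compactness of $\mathcal S_{n_l}$ and uniqueness of the barycenter. For independent fair bits it has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of these events occur with positive probability. ∎

The lower bound is attained by any regular grid.

**Theorem 4.2.** *Let $\mu_1,\dots,\mu_J\in\mathcal P(K)$, and suppose $\mu_1$ has density at most $M$. If $\nu_n^*$ minimizes $F$ among measures on a finite $\epsilon$-cover of $K$ contained in $K$, then*
$$F[\nu_n^*]-F[\nu^*]\le\epsilon^2,\qquad W_2(\nu_n^*,\nu^*)\le C(JM)^{1/4}\sqrt\epsilon.$$

Appendix B gives the short proof, following Mérigot [2026] and Ford [2026]. A grid has $\epsilon=O(n^{-1/d})$. For fixed $J\ge2$ and any sufficiently large fixed $M$, the worst-case rate is therefore $\Theta(n^{-1/(2d)})$. The restriction $d\ge2$ is necessary: on the line, quantile functions show that (2) is an equality, so minimization returns a closest feasible measure.

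## 5 Parametric Models

Lemma 4.1 uses the piecewise affine form of discrete potentials, which might suggest that a smooth model would avoid the loss. It does not.

**Theorem 5.1.** *Let $J\ge2$ and $n\ge C$. Let $\mathcal S\subseteq\mathcal P(K)$ be nonempty, closed, and covered by $2^n$ Wasserstein balls of radius $n^{-2}$. Let $R:\mathcal S\to\mathbb R$ be lower semicontinuous. Then there are inputs with densities at most $C$ for which every minimizer $\nu$ of $F+R$ over $\mathcal S$ satisfies $W_2(\nu,\nu^*)\ge c\,n^{-1/(2d)}$.*

The proof is in Appendix C. As an example, consider a model with $p$ bounded parameters whose parametrization is Hölder continuous in $W_2$, with a fixed exponent and a constant polynomial in $p$. The covering condition holds with $n=O(p\log p)$. Its worst-case error is therefore at least of order $(p\log p)^{-1/(2d)}$, however well it can approximate the barycenter.

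## 6 Conclusion and Future Directions

We have determined the worst-case distance between a semi-discrete barycenter and the true one for bounded Euclidean densities. It is the square root of the quantization rate. Randomizing the support, optimizing it, or adding a penalty does not change the exponent.

Several questions remain. Our densities oscillate at a fine scale, and it would be useful to know what regularity of the inputs restores the rate $n^{-1/d}$. Our lower bounds cover supports selected by minimizing $F+R$, but not every procedure that inspects the inputs before building a mesh. We have also not treated curved manifolds.

## A Undetectable Cracks

We prove Lemma 4.1. The crack pattern averages out along every line, while a maximum of few affine functions is nearly flat in some direction near most points.

Let $G''=u$ with $G=0$ on $(-\infty,0]$. By (7), $G$ and $G'$ vanish at the integers and outside $[0,k]$, and $G$ has integral zero between consecutive integers. So $G$, $G'$ and a primitive $G_1$ of $G$ are bounded by $1$. Put
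$$h=G\circ\xi,\qquad\ell=LH,\qquad r=L^2H,\qquad\epsilon=L^{-1/2}.$$
We will take $c_\delta$ small enough that $dLH\le1$ and $rn^{1/d}\le1/4$.

**Averages along lines.** For every $x$ and unit vector $v=(v_1,v')$,
$$\Big|\frac1\ell\int_0^\ell h(x+sv)\,ds\Big|\le C\epsilon.\tag{9}$$
Indeed, the average equals $\int_0^1G(L\varphi(s))\,ds$, where $\varphi(s)=x_1/\ell+sv_1-w(x'/\ell+sv')$. The interval $[0,1]$ splits into at most $d$ intervals on which $\varphi''=-2|v'|^2$.

If $|v'|\le1/(4\sqrt d)$, then $|\varphi'|\ge|v_1|-\sqrt d\,|v'|\ge1/2\ge\epsilon$. Otherwise, $\{|\varphi'|<\epsilon\}$ has length at most $16d\epsilon$ in each interval. What remains consists of at most $2d$ intervals on which $\varphi'$ is monotone and $|\varphi'|\ge\epsilon$. On each, integrating $(G_1(L\varphi))'/(L\varphi')$ by parts, as in van der Corput's lemma, gives at most $C/(L\epsilon)=C\epsilon$. This proves (9).

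**Reduction to the least eigenvalue.** Let $Q=[-1,1]\times\Sigma^-$ be the closure of the bar, where $\Sigma^-=[-3,-2]\times[0,1]^{d-2}$. Fix smooth even probability densities $\chi$ and $\eta$, supported in the balls of radii $1$ and $3$, with $\eta>0$ on the closed ball of radius $2$. Write $\chi_r=r^{-d}\chi(\cdot/r)$, and similarly $\eta_r$. Let $\Phi=\phi*\eta_r$, and let $\Lambda(z)$ be the least eigenvalue of $\nabla^2\Phi(z)$.

We claim that every convex $\phi$ with gradients in $K$ satisfies
$$H^{-2}\Big|\int_\Omega\phi(\rho-1)\Big|\le C(r+\epsilon)+CL\Big(\int_Q\Lambda\Big)^{1/2}.\tag{10}$$
Both sides are continuous under locally uniform convergence of $\phi$, so we may assume that $\phi$ is smooth. Two integrations by parts in $x_1$ give
$$\int_\Omega\phi(\rho-1)=(1-\lambda)H^2\int_Qh\,\partial_{11}\phi.$$
Put $h_z=h\,\chi_r(\cdot-z)$. Then $\int_Qh_z(x)\,dz=h(x)1_Q(x)$ unless $x'$ is within $r$ of $\partial\Sigma^-$. Since $\int_{\mathbb R}\partial_{11}\phi\,dx_1\le2D$,
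$$\Big|\int_Qh\,\partial_{11}\phi\Big|\le Cr+\int_Q\Big|\int h_z\,\partial_{11}\phi\Big|\,dz.\tag{11}$$

Fix $z$ and a unit eigenvector $v$ for $\Lambda(z)$. Define
$$\bar h(x)=\frac1\ell\int_0^\ell h_z(x+sv)\,ds,\qquad\zeta(x)=-\int_0^\ell\Big(1-\frac s\ell\Big)h_z(x+sv)\,ds.$$
Both are supported within distance $2r$ of $z$, and $h_z=\bar h+\partial_v\zeta$. From (9) and $\ell/r\le\epsilon$ we get $|\bar h|\le C\epsilon r^{-d}$. From $|\nabla h_z|\le Cr^{-d}/H$ we get $|\partial_1\zeta|\le CLr^{-d}$.

Integration by parts gives $\int\partial_v\zeta\,\partial_{11}\phi=\int\partial_1\zeta\,\partial_{1v}\phi$, and convexity gives $|\partial_{1v}\phi|^2\le\partial_{11}\phi\,\partial_{vv}\phi$. Since $\eta_r\ge cr^{-d}$ on the ball of radius $2r$, Cauchy–Schwarz yields
$$\Big|\int h_z\,\partial_{11}\phi\Big|\le C\epsilon\,\partial_{11}\Phi(z)+CL\big(\partial_{11}\Phi(z)\,\Lambda(z)\big)^{1/2}.$$
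Insert this in (11). Cauchy–Schwarz and $\int_Q\partial_{11}\Phi\le2D$ give (10).

**Few affine pieces.** Now let $\phi$ have at most $n$ distinct affine pieces, and fix $s>0$. Call $z\in Q$ *flat* if $\phi$ agrees with one of its pieces on a segment $[z-2sv,z+2sv]$ with $|v|=1$.

At a flat point, subtract that piece to obtain a convex $\tilde\phi\ge0$ that vanishes on the segment. Put $r'=6\sqrt d\,r$ and $b(z)=\sum_i\Delta_i^{r'}\phi(z)$. The convex hull of the points $z\pm r'e_i$ contains the ball of radius $6r$ about $z$, so $\tilde\phi\le b(z)$ on that ball. For $|y|\le3r$ and $|a|\le s$, convexity gives
$$0\le\tilde\phi(z+y+av)\le\tfrac12\tilde\phi(z+2y)+\tfrac12\tilde\phi(z+2av)\le b(z).$$
Thus $|\partial_v\tilde\phi|\le b(z)/s$ almost everywhere within $3r$ of $z$. Convolving with $\partial_v\eta_r$ gives $\Lambda(z)\le\partial_{vv}\Phi(z)\le Cb(z)/(rs)$. By (4), flat points contribute at most $Cr/s$ to $\int_Q\Lambda$.

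The pieces divide $Q$ into at most $n$ convex cells. Consider a cell $V$ of diameter $a>4s$. Shrinking it by the factor $1-4s/a$ about the midpoint of a diameter produces only flat points. Its nonflat volume is therefore at most
$$4ds|V|/a\le4ds|V|^{1-1/d}.$$
This bound is trivial when $a\le4s$. Summing over the cells, the nonflat volume is at most $Csn^{1/d}$.

The gradient of $\Phi$ takes values in $K$ and is injective where its Hessian is nonsingular. Hence $\int\Lambda^d\le\int\det\nabla^2\Phi\le|K|$. Applying Hölder's inequality on the nonflat set gives
$$\int_Q\Lambda\le Cr/s+C(sn^{1/d})^{1-1/d}.$$
Choose $s=r(rn^{1/d})^{-1/3}$. As $d\ge2$, the right side is at most $C(rn^{1/d})^{1/3}$. The right side of (10) is then at most
$$C\Big(L^2H+L^{-1/2}+L\,(L^2Hn^{1/d})^{1/6}\Big).$$
Choosing first $L$ large and then $c_\delta$ small makes this at most $\delta$. ∎

## B Upper Bound

*Proof of Theorem 4.2.* Rounding $\nu^*$ to the cover and using (2) gives the first claim.

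Multi-marginal duality [Gangbo and Święch, 1998; Agueh and Carlier, 2011] provides continuous functions $f_j$ on $K$ such that
$$\sum_jf_j(x_j)\le\sum_j|x_j-z|^2\quad\text{for all }x_j,z\in K,\qquad\sum_j\int f_j\,d\mu_j=JF[\nu^*].$$
Let $g_j(z)=\min_{x\in K}\{|x-z|^2-f_j(x)\}$, so that $\sum_jg_j\ge0$. Define
$$\psi(z)=\tfrac12(|z|^2-g_1(z)),\qquad\phi(x)=\max_{z\in K}\{\langle x,z\rangle-\psi(z)\},$$
and $\Gamma(x,z)=\phi(x)+\psi(z)-\langle x,z\rangle$. Since $f_1(x)\le|x|^2-2\phi(x)$,
$$0\le2\Gamma(x,z)\le|x-z|^2-f_1(x)-g_1(z).$$

Glue optimal couplings $(X,Z)$ and $(X,Z^*)$ of $\mu_1$ with $\nu_n^*$ and $\nu^*$. Summing the nonnegative duality slacks over $j$ shows that $2\,\mathbb E\,\Gamma(X,Z)\le J\epsilon^2$ and that $\Gamma(X,Z^*)=0$ almost surely.

For $s>0$ we have $\phi(x\pm se_i)\ge\phi(x)\pm sz_i-\Gamma(x,z)$. Apply this to $Z$ and $Z^*$ with opposite signs to get
$$s|Z_i-Z_i^*|\le\Gamma(X,Z)+\Delta_i^s\phi(X).$$
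By (4), $\mathbb E|Z-Z^*|\le C(J\epsilon^2/s+Ms)$. Take $s=\epsilon\sqrt{J/M}$ and use $W_2^2(\nu_n^*,\nu^*)\le C\,\mathbb E|Z-Z^*|$. ∎

## C Models of Small Entropy

We prove Theorem 5.1. The dilation in the proof of Theorem 4.1 reduces it to $J=2$. The two inputs will now have separate crack patterns, and the ring will insulate when the patterns line up.

Let $H=1/(8k)$, and let $E$ be the union of the cubes
$$(2,0,\dots,0)+4Hj+[0,H]^{d-1},\qquad j\in\{0,\dots,2k-1\}^{d-1}.$$
Then $|E|=4^{1-d}$. The components of $\Omega^+$, which we call *wires*, are at least $3H$ apart. Cut the part $0\le x_1\le1/2$ of each wire into $k$ *blocks*, each made of four consecutive cubes of side $H$. There are $N=k(2k)^{d-1}$ blocks, and $NH^d\le1$.

For $a\in\{0,1\}^N$, select the first cube of block $i$ if $a_i=0$, and the third if $a_i=1$. Let $\beta^a$ follow the rescaled profile $q$ along $e_1$ in the selected cubes, and equal $1$ elsewhere on $\Omega$. Put $\gamma=H^2/32$ and $\tau=\gamma k/12$. Again $m/H$ and $\tau/H$ depend only on $d$.

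**Lemma C.1.** *There is an $\epsilon=\epsilon(d)>0$ such that the family (5) built from $(\beta^a,\beta^b)$ is insulating if $a$ and $b$ differ in at most $\epsilon N$ places, and conducting if they agree in at most $\epsilon N$ places.*

*Proof.* Suppose they differ in at most $\epsilon N$ places. Transport within blocks gives $W_2^2(\beta^a,\beta^b)\le C\epsilon H^2$.

On each wire, let $-f/\gamma$ and $g/\gamma$ be the functions of $x_1$ that count the cracks of $\beta^a$ entered and passed. As in (8), $f(x)+g(y)\le\frac12|x-y|^2$ within a wire. The counts on different wires differ by at most one, so across wires
$$f(x)+g(y)\le\tfrac12|x-y|^2+\gamma\le|x-y|^2.$$
Thus $(f,g)$ is a $3\tau$-pair. Since $\beta^a$ vanishes on its cracks, the value is $\int g(\beta^b-\beta^a)$. This is at least $-C\epsilon H^2$, because the two densities give each block equal mass and $g$ varies by $\gamma$ on it. Lemma 3.2(b) applies for small $\epsilon$.

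Now suppose they agree in at most $\epsilon N$ places. Let $P$ be the monotone map from Lebesgue measure on $[0,1]$ to $q$, and put $B=\int_0^1(P(s)-s)^2ds$. By (7), $P$ and its generalized inverse both have integral $1/2$. Applying $P$, rescaled, in the selected cubes defines a map $P_a(x)=x+v_a(x)e_1$ that pushes $1_\Omega$ to $\beta^a$. It satisfies
$$|v_a|\le H,\qquad\int v_a=0,\qquad\int v_a^2=BNH^{d+2}.$$
We have $Ux-x=\theta e_1$ wherever $v_a$ or $v_b\circ U$ is nonzero. Since $\theta<H$, the product of these two functions vanishes in blocks where $a$ and $b$ differ. Expanding the square and using (6),
$$\int_\Omega|P_b(Ux)-P_a(x)|^2dx\le24m\theta+2BNH^{d+2}+C\epsilon H^2.$$

For each wire, extend the two one-dimensional profiles by $1$ outside $[0,1/2]$. Let $\Psi$ be the convex function with $\Psi(0)=0$ whose derivative is their monotone transport map fixing the cube endpoints. On each cube this map is a rescaling of the identity, $P$, or its inverse. Hence $\Psi$ and its Legendre transform $\Psi^*$ equal $s^2/2$ at the cube endpoints and outside $[0,1/2]$.

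Put $f=x_1^2-2\Psi(x_1)$ and $g=y_1^2-2\Psi^*(y_1)$ on that wire. These functions are admissible within the wire, with equality along the monotone plan. They are $2H$-Lipschitz in the first coordinate and vanish at the cube endpoints, so $|f|,|g|\le H^2$. They are therefore admissible across wires too.

This is a $0$-pair. Each block where $a$ and $b$ differ contributes $2BH^{d+2}$ to its value, and the other blocks contribute zero. The value is thus at least $2BNH^{d+2}-C\epsilon H^2$, and Lemma 3.2(a) applies for small $\epsilon$. ∎

All these inputs have the same total mass, between $c$ and $C$, and we rescale $\mathcal S$ and $R$ accordingly. Let $V_t(a,b)$ be the minimum of $F_t+R$ over $\mathcal S$ for the pair $(a,b)$. The next lemma adapts the large-rectangle idea of Impagliazzo and Williams [2010].

**Lemma C.2.** *Fix $t$ and sets $\mathcal A,\mathcal B\subseteq\{0,1\}^N$ of equal size. They have subsets of equal size at least $c\,2^{-n}n^{-4}|\mathcal A|$ on whose product $V_t$ varies by at most $Cn^{-2}$.*

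*Proof.* Choose a pair minimizing $V_t$ on $\mathcal A\times\mathcal B$, delete its two entries, and repeat. This produces pairs $(a_s,b_s)$ with values $V^s$ and minimizers $\nu_s$. By construction, $V_t(a_s,b_{s'})\ge V^{\min\{s,s'\}}$.

Write $\mu^a$ for the first input. Label $s$ by a covering ball containing $\nu_s$, and by the numbers $V^s$ and $W_2^2(\mu^{a_s},\nu_s)$ rounded to multiples of $n^{-2}$. Both numbers range over intervals of length $C$, since $0\le F_t\le C$. There are therefore at most $C2^nn^4$ labels.

The function $W_2^2(\mu,\cdot)$ is $C$-Lipschitz for $W_2$, by the triangle inequality. So if $s$ and $s'$ share a label, using $\nu_{s'}$ as a competitor gives
$$V_t(a_s,b_{s'})\le V^{s'}+\tfrac12W_2^2(\mu^{a_s},\nu_{s'})-\tfrac12W_2^2(\mu^{a_{s'}},\nu_{s'})\le V^{s'}+Cn^{-2}.$$
Keep the indices with the most frequent label. ∎

*Proof of Theorem 5.1.* Take the least $k$ with $N>4n/\epsilon^2$, so that $H$ has order $n^{-1/d}$. Starting from the whole cube $\{0,1\}^N$, apply Lemma C.2 at $t=\tau$ and then at $t=2\tau$. For large $n$ we obtain sets $\mathcal A,\mathcal B$ of relative size at least $e^{-2n}>e^{-\epsilon^2N/2}$. Each of $V_\tau$ and $V_{2\tau}$ varies by at most $Cn^{-2}$ on $\mathcal A\times\mathcal B$.

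A function on $\{0,1\}^N$ that is $1$-Lipschitz for Hamming distance deviates from its mean by $s$ or more in a given direction with probability at most $e^{-2s^2/N}$ [McDiarmid, 1989]. Applied to the distance from $\mathcal A$, this shows that every set of relative size greater than $e^{-\epsilon^2N/2}$ comes within $\epsilon N$ of $\mathcal A$. Use this for $\mathcal B$ and for the set of its bitwise complements. By Lemma C.1, $\mathcal A\times\mathcal B$ contains a conducting pair $(a,b)$ and an insulating pair $(a',b')$.

Suppose the first has an accurate minimizer at $\tau$ and the second has one at $2\tau$. Lemma 3.1 gives
$$V_{2\tau}(a,b)\le V_\tau(a,b)-m\tau/8,\qquad V_\tau(a',b')\le V_{2\tau}(a',b')-m\tau/8.$$
Adding these yields $m\tau\le Cn^{-2}$. But $m\tau\ge cn^{-2/d}\ge c/n$, a contradiction for large $n$. For one of the two instances, every minimizer therefore errs by at least $c\sqrt m\ge cn^{-1/(2d)}$. ∎
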